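# Infinite Action Contextual Bandits with Low-Variance Data Exhaust

Claude

*Autonomous unpublished manuscript*

**Abstract.** At smoothness level $\tau$, CappedIGW (Rucker et al., 2023) attains $\sqrt T$ smoothed regret with well-defined importance weights, using $O(\tau\log T)$ evaluations of a regressor per round. However, for the best smooth policy of its own regressor, these weights can have variance of order $\sqrt T$. We determine how far this can be improved. With $m\gtrsim\tau\log T$ expected evaluations in each round, the smallest second moment that a $\sqrt T$-regret learner can guarantee at every context is
$$\Theta\left(\max\left\{1,\ \tau\log^{3/2}(T)/m\right\}\right).$$
Thus the original budget already permits $\Theta(\sqrt{\log T})$, and bounded variance costs $\Theta(\tau\log^{3/2}T)$ evaluations, with or without an argmin oracle. The cost becomes polynomial in $T$ if one requires a hard cap on computation, a moment above the second, or coverage of all optimal smooth policies. We find the exponent in each case.

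## 1 Introduction

Keeping a record is not the same as being able to learn from it. Importance weighting turns the log of a contextual bandit learner into unbiased estimates for other policies, but their accuracy depends on the variance of the weights. A log of $T$ rounds whose weights have second moment $V$ is worth about $T/V$ rounds of a direct experiment.

Rucker et al. (2023) showed that smoothed regret in infinite action spaces is compatible with well-defined weights, at a computational cost that scales with the smoothness level. They did not bound the variance, and it can be large for a basic offline question: how would the best smooth policy of the current model have performed with exploration turned off? For this question, $T$ rounds of their exhaust can be worth only about $\sqrt T$ rounds of an experiment.

In this paper we find the price of removing this loss, up to constant factors. The order of the regret is unchanged, and the computation grows by a factor of $\sqrt{\log T}$.

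**Contributions.**

1. In Section 3 we present StairIGW, which has the same order of regret as CappedIGW, needs no argmin oracle, and logs exactly unbiased weights. Their second moment is $O(\sqrt{\log T})$ at expected cost $O(\tau\log T)$, and $O(1)$ at expected cost $O(\tau\log^{3/2}T)$.
2. In Section 4.1 we prove that this trade-off is optimal among all learners with black-box access to the regressor.
3. In Section 4.2 we show that three natural strengthenings have polynomial cost. One consequence is that no learner whose cost is polylogarithmic with high probability can improve the variance of CappedIGW by more than polylogarithmic factors.

## 2 Problem Setting

Sections 2.1–2.3 recall the model of Rucker et al. (2023). Section 2.4 adds a measure of offline utility.

**Notation.** We write $(x)_+=\max(x,0)$. The letters $c,C$ denote positive absolute constants, and $C_s$ depends only on $s$. Their values may change between occurrences. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on the past, the context $x_t$ and the regressor $\widehat f_t$.

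### 2.1 Contextual Bandits: Reduction to Regression

In round $t\le T$ the learner sees a context $x_t$, plays $a_t\in\mathcal A$, and observes $\ell_t(a_t)\in[0,1]$. Given the past and the context, $\ell_t$ is independent of the learner's randomization.

**Assumption 1 (Realizability).** Some $f^\star$ in the regression class $\mathcal F$ satisfies $\mathbb E_t[\ell_t(a)]=f^\star(x_t,a)$ for all $t$ and $a$.

### 2.2 Smoothed Regret

Fix a probability measure $\mu$ on $\mathcal A$ and a level $\tau\ge2$. Let $\mathcal Q_\tau$ be the set of probability measures $Q$ with density $q=dQ/d\mu\le\tau$. The smoothed regret is
$$\mathbf{Reg}_\tau(T)=\mathbb E\sum_{t=1}^T\Big(f^\star(x_t,a_t)-\min_{Q\in\mathcal Q_\tau}\mathbb E_{a\sim Q}f^\star(x_t,a)\Big).$$

For measurable $f:\mathcal A\to[0,1]$, define
$$S_f(y)=\big(1-\tau\mu(f\le y)\big)_+ .$$
Every $Q\in\mathcal Q_\tau$ has $Q(f>y)\ge S_f(y)$. Equality holds for all $y$ for the kernel $Q_f$ whose density $q_f$ is $\tau$ below the $1/\tau$-quantile of $f$, zero above it, and constant on it. Hence
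$$\min_{Q\in\mathcal Q_\tau}\mathbb E_Qf=\int_0^1S_f(y)\,dy,$$
and every minimizer has tail function $S_f$.

### 2.3 Computational Oracles

The learner can sample from $\mu$. In each round an online regression oracle supplies a regressor $\widehat f_t$ with values in $[0,1]$, and is then updated with $(x_t,a_t,\ell_t(a_t))$.

**Assumption 2.** The expected square-loss regret of the oracle against $\mathcal F$ is at most a known bound $\mathbf{Reg}_{\mathsf{Sq}}(T)\ge1$.

Expanding the square and using Assumption 1 gives
$$\mathbb E\sum_{t=1}^T\big(\widehat f_t(x_t,a_t)-f^\star(x_t,a_t)\big)^2\le\mathbf{Reg}_{\mathsf{Sq}}(T).\tag{1}$$

The learner accesses the model only by evaluating $\widehat f_t(x_t,\cdot)$, at any adaptively chosen actions. The *cost* $N_t$ is the number of evaluations in round $t$. By convention, the played action is always evaluated. An *instance* is a class, an environment and an oracle satisfying both assumptions.

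We write $\eta\le1/2$ for the target regret per round, and set
$$L=\log_2(1/\eta),\qquad \eta_T=\sqrt{\tau\,\mathbf{Reg}_{\mathsf{Sq}}(T)/T}.$$
The known near-optimal regret is $O(\eta_TT)$. Rates quoted in terms of $T$ refer to $\eta\asymp\eta_T$ with $\tau\,\mathbf{Reg}_{\mathsf{Sq}}(T)$ held fixed.

### 2.4 Offline Utility

Along with its action, the learner logs a weight $w_t\ge0$. The weight is *valid* if
$$\mathbb E_t[w_t\,g(a_t)]=\mathbb E_\mu g\quad\text{for every measurable }g\ge0.$$
The reciprocal of a positive sampling density is one example. With valid weights, $w_tq(a_t)\ell_t(a_t)$ is unbiased for the loss of the kernel with density $q$, even when the model is misspecified.

Let $\widehat Q_t$, with density $\widehat q_t$, be the kernel $Q_f$ for $f=\widehat f_t(x_t,\cdot)$. It is the model's best smooth policy, and it is the regret benchmark itself when the regressor is exact.

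**Definition.** A learner is *$V$-reusable* if, in every round of every instance, its weight is valid and
$$\mathbb E_t\big[(w_t\,\widehat q_t(a_t))^2\big]\le V.$$

Necessarily $V\ge1$. For a $V$-reusable learner, any $n$ fixed rounds estimate the average loss of $\widehat Q_t$ over those rounds with mean squared error at most $V/n$. The bound is required at every context so that it survives restriction to a segment of the traffic.

## 3 Algorithms

### 3.1 Background: CappedIGW

CappedIGW samples from the density
$$\frac{dP_t}{d\mu}(a)=\frac{\kappa_t\tau}{1+\gamma\big(\widehat f_t(x_t,a)-\beta_t\big)_+},\qquad\gamma\asymp\tau/\eta_T .$$
It spends $O(\tau\log T)$ evaluations finding a $\beta_t$ for which the normalizer $\kappa_t$ lies in $[1,24]$.

**The Problems.**

- **Large variance.** Take Lebesgue measure on $[0,1]$ and $\widehat f_t(x_t,a)=\min(1,\tau a)$, so that $\widehat Q_t$ is uniform on $[0,1/\tau]$. Normalization forces $\beta_t\le1/\kappa_t$. Even with exact weights, the second moment is
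$$\frac1{\kappa_t}\Big(1+\gamma\int_0^1(u-\beta_t)_+\,du\Big)\ge\frac{\gamma(1-1/\kappa_t)^2}{2\kappa_t}.$$
This is of order $\sqrt T$ when $\kappa_t$ is bounded away from 1.
- **Unknown normalizer.** The algorithm does not compute $\kappa_t$, so the logged weights are off by a context-dependent factor.

Making $\kappa_t$ close to 1 is expensive. The kernel $\widehat Q_t$ uses actions right up to the $1/\tau$-quantile, while actions just beyond it may be much worse. Locating that quantile to relative accuracy $2^{-j}$ takes about $\tau4^j$ evaluations.

### 3.2 New Approach: StairIGW

StairIGW rests on two observations.

- **Accuracy is needed only rarely.** For bounded variance, the last $2^{-j}$ of the mass of $\widehat Q_t$ needs to be played with probability only about $4^{-j}$. This offsets the cost $\tau4^j$ of finding it.
- **Rare exploration can overshoot.** An action played with probability $4^{-j}$ can have $2^j$ times the loss gap of one played with probability $2^{-j}$, at the same cost in regret. Overshooting in this way also covers finer scales, unless the loss grows very quickly between them.

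**Parameters.** A *schedule* of overshoot factors is a sequence with $\rho_0=1$ and $\rho_{j-1}\le\rho_j\le2\rho_{j-1}$. Let $J$ be the least $j$ with $2^j\rho_j\ge1/\eta$. Set
$$\pi_j=\frac1{128\cdot2^j\rho_j},\qquad n_j=\lceil\tau2^{j-1}\rceil\qquad(1\le j\le J),$$
and $\pi_0=1-\sum_{j=1}^J\pi_j\ge1/2$.

**Algorithm 1: StairIGW, round $t$.** Write $f=\widehat f_t(x_t,\cdot)$.

1. Draw $\lceil8\tau L\rceil$ actions from $\mu$. Let the *anchor* $\bar a$ be one with the smallest value of $f$. Put $\bar y=f(\bar a)$ and $D(a)=(f(a)-\bar y)_+$.
2. Draw a level $I\in\{0,\dots,J\}$ with probabilities $\pi_j$.
3. If $I=0$, draw $b\sim\mu$. Play $b$ with probability $\eta/(\eta+D(b))$, and otherwise play $\bar a$. Log $w_t=0$.
4. If $I=j\ge1$:
   - Compute $d_1,\dots,d_j$ with Algorithm 2. The thresholds are $\theta_0=-\infty$, $\theta_i=\bar y+\rho_id_i$ for $1\le i<J$, and $\theta_J=\infty$. Let $\mathcal C_j=\{\theta_{j-1}<f\le\theta_j\}$.
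   - Draw $b_1,\dots,b_{n_j}\sim\mu$. For $b_i\in\mathcal C_j$, let $r_i^-$ and $r_i^+$ count the *other* draws in $\mathcal C_j$ whose values are $<f(b_i)$ and $\le f(b_i)$, respectively.
   - Play $b_i\in\mathcal C_j$ with probability
   $$\sigma_i=\frac1{2n_j}+\frac1{2(1+r_i^-)(2+r_i^+)},$$
   and log $w_t=1/(\pi_jn_j\sigma_i)$. With the remaining probability, play $\bar a$ and log $w_t=0$.
5. Update the regression oracle.

The $\sigma_i$ sum to at most 1. Indeed, a group of $k$ tied draws preceded by $u$ better ones contributes $\frac12\big(\frac1{u+1}-\frac1{u+k+1}\big)$ through the second term, and these contributions telescope. Step 3 is the SmoothIGW rule of Zhu and Mineiro (2022), with the anchor in place of the argmin.

**Theorem 1.** *For every schedule, StairIGW logs valid weights $w_t\le1024/\eta$ and satisfies*
$$\mathbf{Reg}_\tau(T)\le3\eta T+\frac{2\tau}\eta\,\mathbf{Reg}_{\mathsf{Sq}}(T).$$
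*For any integer $h\ge0$, the schedule $\rho_j=2^{(j-h)_+}$ gives*
$$\mathbb E_t[N_t]\le C\,2^h\tau L,\qquad \mathbb E_t\big[(w_t\widehat q_t(a_t))^2\big]\le C\big(1+2^{-h}\sqrt L\big).$$

*Proof.* See Appendix A. ∎

With $\eta=\eta_T$, the regret is at most $5\sqrt{T\tau\,\mathbf{Reg}_{\mathsf{Sq}}(T)}$. The choices $h=0$ and $2^h\asymp\sqrt L$ give the two guarantees in the introduction. For every other kernel in $\mathcal Q_\tau$, the importance weight is $O(\tau/\eta)$, the same worst-case order as for CappedIGW.

### 3.3 Efficient Implementation

Algorithm 2 estimates the gap $d_j$ above which $\widehat Q_t$ has mass about $2^{-j}$. Each step either doubles the gap or moves to the next scale, so there are $O(L)$ steps in total.

**Algorithm 2: The staircase.** Start with $d=d_0=\eta$. For each stage $j=1,\dots,I$:

1. Start an empty pool.
2. Add $\lceil16\tau4^j\rceil$ fresh draws from $\mu$ to the pool.
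3. If the fraction of the whole pool with $f\le\bar y+d$ is below $(1-2^{-j})/\tau$, double $d$ and return to step 2. Otherwise set $d_j=d$ and end the stage.

Keeping the pool within a stage makes the error probabilities of successive tests decay geometrically. This avoids a union bound over the length of the climb.

## 4 Lower Bounds

In this section $\mathcal A=[0,1]$ and $\mu$ is Lebesgue measure. The learner may use its entire history and may call an argmin oracle for $\widehat f_t(x_t,\cdot)$ for free. Its weights may also be supplied for free after it acts, so the bounds apply to exact inverse densities as well. All the hard instances have an exact regressor.

### 4.1 The Price of Bounded Variance

**Theorem 2.** *Let $L\ge64$ and $1\le V\le2^{\sqrt L}$. Suppose a $V$-reusable learner has, on every instance, $\mathbf{Reg}_\tau(T)\le\eta T$ and $\mathbb E_t[N_t]\le m$ in every round. Then*
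$$m\ge c\,\tau L^{3/2}/V.$$

*Proof.* See Appendix B. ∎

The exponent arises as follows. The range $[\eta,1]$ has room for $K\asymp\sqrt L$ loss values separated by factors $2^{\Theta(K)}$. We give the $j$-th value benchmark mass about $2^{-j}$. If the variance is shared evenly, that value must be played with probability about $K4^{-j}/V$. Before playing it, the learner needs about $\tau K4^j$ evaluations to rule out a nearby regressor for which it lies beyond the quantile. Summing over $j$ gives $\tau K^3/V$.

**Corollary.** *Let $5\eta_T\le\eta\le2^{-64}$ and $m\ge C\tau L$. Among learners with regret at most $\eta T$ and expected cost at most $m$ in every round, the smallest achievable $V$ is*
$$\Theta\big(\max\{1,\ \tau L^{3/2}/m\}\big).$$

*Proof.* For the upper bound, use Theorem 1 with $\eta/5$ and the largest $h$ whose cost bound fits the budget. The lower bound is Theorem 2 when $V\le2^{\sqrt L}$. Otherwise $V\ge\sqrt L$, which already suffices. ∎

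### 4.2 Stronger Requirements Have Polynomial Cost

**Theorem 3.** *Let $1\le V\le1/(64\eta)$. Suppose a learner has valid weights and regret at most $\eta T$ on every instance. In each part, the hypotheses are required in every round of every instance.*

*(a) **Hard budgets.** If the learner is $V$-reusable and $\mathbb P_t(N_t>m)\le\eta$ for some $m\ge\tau L$, then $m\ge c\,\tau/(VL\eta)$.*

*(b) **Higher moments.** If $\mathbb E_t[N_t]\le m$ and $\mathbb E_t[(w_t\widehat q_t(a_t))^s]\le V$ for some $s>2$, then $m\ge c\,\tau\,\eta^{2/s-1}V^{-2/s}$.*

*(c) **All optimal kernels.** If $\mathbb E_t[N_t]\le m$ and $\mathbb E_t[(w_tq(a_t))^2]\le V\tau$ for every $Q\in\mathcal Q_\tau$ minimizing $\mathbb E_Q\widehat f_t(x_t,\cdot)$, then $m\ge c\,\tau/(V^2\eta)$.*

*Proof.* See Appendix C. ∎

The factor $\tau$ in (c) is the second moment guaranteed by sampling from $\mu$. Part (a) applies to CappedIGW, and to any other $\sqrt T$-regret learner whose cost is $O(\tau\log T)$ with probability at least $1-\eta$. All such learners have $V=\Omega(\sqrt T/\log^2T)$, so the rare expensive rounds of StairIGW are necessary.

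All three exponents of $\eta$ are attained.

**Theorem 4.** *StairIGW has the following guarantees, in addition to the regret bound of Theorem 1.*

*(a) With $\rho_j=2^j$, it is $C\sqrt L$-reusable and $N_t\le C\tau L/\eta$ always.*

*(b) For $s>2$ and $\rho_j=2^{j/(s-1)}$, it has $\mathbb E_t[(w_t\widehat q_t(a_t))^s]\le C_sL$ and $\mathbb E_t[N_t]\le C\tau L\,\eta^{2/s-1}$.*

*(c) With $\rho_j=1$, it has $\mathbb E_t[(w_tq(a_t))^2]\le C\tau L$ for every minimizing $Q$, and $\mathbb E_t[N_t]\le C\tau L/\eta$.*

*Proof.* See Appendix D. ∎

At $\sqrt T$ regret, and up to logarithmic factors in the cost and the moment bound, the three requirements therefore cost $T^{1/2}$, $T^{1/2-1/s}$ and $T^{1/2}$ evaluations per round.

## 5 Additional Related Work

**Smoothed regret.** Smoothed benchmarks for contextual bandits originate with A. Krishnamurthy et al. (2020). The version used here is due to Zhu and Mineiro (2022). Our regret proof follows their decomposition, which builds on Foster and Rakhlin (2020). Rucker et al. (2023) is the closest work to ours.

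More recently, Yin et al. (2026) obtained first-order bounds using an atom at the argmin. Qin and Zhang (2026) reduced smoothed regret to offline regression through a per-context design problem. Its exact solution gives second moment at most $\tau$ for every kernel that is optimal for the regressor. By Theorem 3(c), a black-box learner that meets this guarantee within a constant factor needs $\Omega(\tau/\eta)$ evaluations.

**Regret and offline utility.** Statistical conflicts between regret and estimation are studied by Erraqabi et al. (2017), Simchi-Levi and Wang (2023), and Ma et al. (2026). With exact weights, our second moment is the *cover* of S. K. Krishnamurthy et al. (2023), who trade the cover of the unknown optimal policy against regret. The obstruction studied here is computational, and it persists when the regressor is exact.

**Sampling and Monte Carlo.** The kernel $Q_f$ is the quantilizer of Taylor (2016). Huang et al. (2025) study query complexity in a similar sample-and-evaluate model. They show that the best of $O(\tau\log(1/\eta))$ draws competes with any $\tau$-smooth policy, which is the idea behind our anchor. Their goal is reward, without the requirement to cover the comparator.

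Selecting an expensive accuracy level with small probability is the device of randomized multilevel Monte Carlo (Rhee and Glynn, 2015). Our weights are conditional Horvitz–Thompson weights (Horvitz and Thompson, 1952). The two-valued instances in Theorem 3 are closely related to the $\Omega(C/\varepsilon)$ lower bound of Huber (2016) for linear Bernoulli factories. The multiscale construction in Theorem 2 and the overshoot analysis that matches it are, to our knowledge, new.

## 6 Discussion

Rucker et al. (2023) anticipated a Pareto frontier between online regret and offline utility. For evaluating the model's best smooth policy, the order of the regret need not suffer. The frontier instead lies between variance and computation, and the Corollary determines it up to constants. We have not optimized those constants, and they are large.

Our lower bounds use the fact that the cost and variance guarantees hold at every context. If only their averages over time are constrained, a learner might spend negative regret earned at one context on exploration at another. We leave that version open.

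## A Proof of Theorem 1

Fix a round and condition on the past, the context and the regressor $f$. We may imagine that all $J$ stages of the staircase are run before $I$ is drawn, with only the first $I$ stages charged. Then $I$ is independent of the anchor and the thresholds. The thresholds are nondecreasing, so $\mathcal C_1,\dots,\mathcal C_J$ partition $\mathcal A$. The definitions give
$$J\le2L,\qquad \frac1\eta\le2^J\rho_J<\frac4\eta,\qquad \mathbb P(I\ge j)\le2\pi_j\quad(1\le j\le J).\tag{2}$$

### A.1 The staircase

In this subsection we also condition on the anchor. Define
$$G(d)=S_f(\bar y+d),\qquad\Gamma=\int_0^\infty G(u)\,du,\qquad X_j=2^jG(d_j).$$
The function $G$ is nonincreasing and right-continuous, and $G(1)=0$. By Section 2.2, $\Gamma\le\mathbb E_QD$ for every $Q\in\mathcal Q_\tau$. For $i\in\mathbb Z$, define the nondecreasing sequence
$$\xi_i=\min\{d\ge\eta:\ G(d)\le2^{-i}\}\in[\eta,1].$$

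**Lemma 1.** *The staircase satisfies:*

*(i) $\mathbb P(X_j\ge x)\le2e^{-x^2}$ for all $x\ge2$ and $1\le j\le J$;*

*(ii) $\sum_{j=1}^J2^{-j}\,\mathbb E d_j\le11\eta+32\Gamma$.*

*Proof.* Fix $j$, condition on $d_{j-1}$, and draw all batches of stage $j$ in advance. Test $k$ uses the first $k$ batches and the gap $u_k=2^{k-1}d_{j-1}$. Let $B_k$ count the draws in these batches with $f\le\bar y+u_k$, and put
$$\lambda_k=k\lceil16\tau4^j\rceil/\tau\ge16k4^j.$$
Test $k$ calls for doubling exactly when $B_k<(1-2^{-j})\lambda_k$.

(i) Suppose $G(u_k)\ge x2^{-j}$. Then $\mathbb EB_k\le(1-x2^{-j})\lambda_k$. Stopping at test $k$ requires $B_k$ to exceed its mean by at least $\varepsilon\lambda_k$, where $\varepsilon=x2^{-j-1}\le1$. By Bernstein's inequality, this has probability at most $e^{-\varepsilon^2\lambda_k/3}\le e^{-kx^2}$. Summing over $k$ proves (i).

(ii) Suppose $u_k\ge\xi_{j+1}$. Then $B_k$ stochastically dominates a binomial variable with mean $(1-2^{-j-1})\lambda_k$. By the Chernoff bound, test $k$ calls for doubling with probability at most $\exp(-4^{-j}\lambda_k/8)\le e^{-2k}$.

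A doubling at test $k$ increases $d$ by $u_k$, and the $u_k$ below $\xi_{j+1}$ sum to at most $2\xi_{j+1}$. Since $\sum_k2^{k-1}e^{-2k}\le1/2$,
$$\mathbb Ed_j\le\tfrac32\,\mathbb Ed_{j-1}+2\xi_{j+1}.$$
Moreover,
$$\sum_{j\ge1}2^{-j}\xi_{j+1}\le\eta+\int_0^\infty\sum_{j\ge1}2^{-j}\,\mathbf 1\{G(u)>2^{-j-1}\}\,du\le\eta+4\Gamma.$$
The sum $A$ in (ii) therefore satisfies $A\le\frac34(\eta+A)+2\eta+8\Gamma$. Rearranging proves (ii). ∎

### A.2 Bounding the regret

**Lemma 2.** *For every fixed $Q\in\mathcal Q_\tau$, with the outer expectation over the anchor,*
$$\mathbb E\,\mathbb E_Q\big[(\bar y-f)_+-\tfrac14(f-\bar y)_+\big]\le\eta.$$

*Proof.* For $y\in[0,1]$, let $x=Q(f\le y)$ and $r=\mathbb P(\bar y>y)$. The left side equals
$$\int_0^1\big[xr-\tfrac14(1-x)(1-r)\big]\,dy.$$
Since $\mu(f\le y)\ge x/\tau$, we have $r\le e^{-8Lx}$. If $x>1/2$, the integrand is at most $e^{-4L}\le\eta$. If $x\le1/2$, then $r\le1/(1+8x)$, so $xr\le(1-r)/8$ and the integrand is nonpositive. ∎

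Abbreviate $f^\star=f^\star(x_t,\cdot)$, and let $Q=Q_{f^\star}$, with density $q$. Put $\Delta=f-f^\star$. Let $P$ be the law of $a_t$ given the anchor.

Level 0 contributes at most $\eta$ to $\mathbb E_PD$. Level $1\le j<J$ contributes at most $\pi_j\rho_j\mathbb Ed_j=2^{-j}\mathbb Ed_j/128$. Level $J$ contributes at most $\pi_J\le\eta/128$. By Lemma 1(ii),
$$\mathbb E_PD\le\tfrac54\eta+\tfrac14\Gamma\le\tfrac54\eta+\tfrac14\mathbb E_QD.\tag{3}$$

Level 0 also ensures that $P\ge p_0\,\mu$ as measures, where $p_0=\eta/(2(\eta+D))$. By AM–GM and $q\le\tau$,
$$-\Delta\le\frac\tau\eta\Delta^2+\frac\eta4,\qquad q\Delta\le\frac\tau\eta\,p_0\Delta^2+\frac q2(\eta+D).$$
Integrate the first inequality against $P$ and the second against $\mu$. Since $\mathbb E_Pf-\mathbb E_Qf\le\mathbb E_PD-\mathbb E_QD+\mathbb E_Q(\bar y-f)_+$, inequality (3) gives
$$\begin{aligned}
\mathbb E_Pf^\star-\mathbb E_Qf^\star&=\mathbb E_Pf-\mathbb E_Qf-\mathbb E_P\Delta+\mathbb E_Q\Delta\\
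&\le2\eta+\frac{2\tau}\eta\,\mathbb E_P\Delta^2+\mathbb E_Q\big[(\bar y-f)_+-\tfrac14D\big].
\end{aligned}$$
Average over the anchor using Lemma 2, sum over rounds, and apply (1). This proves the regret bound.

### A.3 Bounding the cost

No doubling occurs once $d\ge1$, so there are at most $L+1$ doublings in total. If stage $j$ uses $k_j$ batches, then $\sum_jk_j\le J+L+1\le4L$ always.

Stage $j$ is charged with probability at most $2\pi_j$, independently of $k_j$. The final $n_j$ draws cost no more than one batch of stage $j$, and steps 1 and 3 of Algorithm 1 cost $O(\tau L)$. The ratio $2^j/\rho_j$ is nondecreasing and at least 1. Hence
$$\mathbb E_t[N_t]\le C\tau L\,\frac{2^J}{\rho_J},\qquad N_t\le C\tau L\,4^J.\tag{4}$$
For $\rho_j=2^{(j-h)_+}$ we have $2^J/\rho_J\le2^h$, which proves the cost bound.

### A.4 The weights

Condition on the anchor and the thresholds. By exchangeability of the draws $b_i$, for $s\ge1$ and $g\ge0$,
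$$\mathbb E[w_t^s\,g(a_t)]=\sum_{j=1}^J\int_{\mathcal C_j}g(a)\,\mathbb E\big[(\pi_jn_j\sigma_1)^{1-s}\,\big|\,b_1=a\big]\,\mu(da).\tag{5}$$
Taking $s=1$ proves validity. At level $j$ we have $w_t\le2/\pi_j\le1024/\eta$, by (2).

For $0\le j<J$, put $Z_j=2^jS_f(\theta_j)$. Then $Z_0=1$, and $Z_j=2^jG(\rho_jd_j)\le X_j$ for $j\ge1$. By Lemma 1(i), each moment of $Z_j$ is bounded by a constant depending only on its order.

**Lemma 3.** *For $s\ge2$,*
$$\mathbb E_t\big[(w_tq_f(a_t))^s\big]\le C_s\sum_{j=1}^J2^{-j}\rho_j^{\,s-1}\,\mathbb E\big[Z_{j-1}(1+Z_{j-1})^{2s-2}\big].$$

*Proof.* Condition as in (5). Fix $j$, and write $Z=Z_{j-1}$ and $S=S_f(\theta_{j-1})=2^{1-j}Z$. Fix $a\in\mathcal C_j$ with $q_f(a)>0$. Given $b_1=a$, the counts $r_1^\pm$ are binomial with $n_j-1$ trials and success probabilities
$$\mu^-=\mu\big(\theta_{j-1}<f<f(a)\big),\qquad\mu^+=\mu\big(\theta_{j-1}<f\le f(a)\big).$$
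The density $q_f$ equals $\tau$ on the first set and is at least $q_f(a)$ on the second. Both sets have $Q_f$-mass at most $S$, so $\tau\mu^-\le S$ and $q_f(a)\mu^+\le S$.

Put $k=2s-2$. A binomial variable $B$ satisfies $\mathbb E(1+B)^k\le C_s(1+\mathbb EB)^k$. Using $\tau2^{j-1}\le n_j\le\tau2^j$, we obtain
$$\|1+r_1^-\|_k\le C_s(1+Z),\qquad\Big\|\frac{q_f(a)(2+r_1^+)}{n_j}\Big\|_k\le C_s2^{-j}(1+Z).$$
Since $1/\sigma_1\le2(1+r_1^-)(2+r_1^+)$ and $2^{-j}/\pi_j=128\rho_j$, Cauchy–Schwarz gives
$$\mathbb E\Big[\Big(\frac{q_f(a)}{\pi_jn_j\sigma_1}\Big)^{s-1}\,\Big|\,b_1=a\Big]\le C_s\,\rho_j^{\,s-1}(1+Z)^{2s-2}.$$
Substitute this into (5) with $g=q_f^s$, use $Q_f(\mathcal C_j)\le S$, and remove the conditioning. ∎

### A.5 Finishing the proof

Take $\rho_j=2^{(j-h)_+}$ and let $\psi(z)=z(1+z)^2$. We have $2^{-j}\rho_j\le2^{-j}+2^{-h}$, $\mathbb E\psi(Z_j)\le C$, and $(h+1)2^{-h}\le1$. Lemma 3 with $s=2$ therefore gives
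$$\mathbb E_t\big[(w_tq_f(a_t))^2\big]\le C+C\,2^{-h}\sum_{h<j<J}\mathbb E\psi(Z_j).$$
It remains to bound the last sum by $C\sqrt L$. Condition on the anchor, so that the $\xi_i$ are deterministic.

For an integer $r\ge0$, call an index $h<j<J$ *$r$-steep* if $\xi_{j+r}>\rho_j\,\xi_{j-r}$. Suppose $j$ is not $r$-steep. On the event $X_j\le2^r$ we have $d_j\ge\xi_{j-r}$. Hence $\rho_jd_j\ge\xi_{j+r}$, and so $Z_j\le2^{-r}$. Using $Z_j\le X_j$ on the complementary event,
$$\mathbb E\psi(Z_j)\le4\cdot2^{-r}+2^{-r}\,\mathbb E[X_j\psi(X_j)]\le C2^{-r}.$$
No index is $0$-steep. Apply this bound at the last $r$ for which $j$ is not $r$-steep, or let $r\to\infty$ if it is never steep. This gives
$$\mathbb E\psi(Z_j)\le C\sum_{r\ge1}2^{-r}\,\mathbf 1\{j\text{ is }r\text{-steep}\}.$$

The $\xi_i$ are nondecreasing and lie in $[\eta,1]$, so telescoping gives
$$\sum_j\log_2(\xi_{j+r}/\xi_{j-r})\le2rL.$$
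An $r$-steep index $j$ contributes more than $j-h$ to this sum. Thus $n$ distinct $r$-steep indices contribute at least $n^2/2$, which forces $n\le2\sqrt{rL}$. Therefore
$$\sum_{h<j<J}\mathbb E\psi(Z_j)\le C\sum_{r\ge1}2^{-r}\sqrt{rL}\le C\sqrt L.\qquad∎$$

## B Proof of Theorem 2

### B.1 Reduction to one round

Let $H=\lceil\tau^2/\eta^2\rceil$. A *step function* is a map $f:[0,1]\to[0,1]$ that has $f(0)=0$ and is constant on each cell $((i-1)/H,i/H]$. The argmin oracle can always answer $0$, and so reveals nothing.

For a finitely supported law $\nu$ on $[0,1]$, write $f\sim\nu$ when the cell values are independent with law $\nu$. Put $S_\nu(y)=(1-\tau\nu[0,y])_+$. The variance of $\mu(f\le y)$ is at most $1/H$, so
$$|\mathbb ES_f(y)-S_\nu(y)|\le\eta\quad\text{for every }y.\tag{6}$$

**Lemma 4.** *Suppose a learner has regret at most $\eta T$ on every instance, and let $\Pi$ be a finitely supported distribution over step functions. There is a randomized procedure that makes $N$ evaluations of an unknown step function $f$ and returns an evaluated action $a$, with an associated weight $w$, such that:*

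*(i) for every $f$, it satisfies each validity, moment or cost guarantee that the learner satisfies in every round of every instance;*

*(ii) $\mathbb E_{f\sim\Pi}\big[f(a)-\int_0^1S_f\big]\le\eta$.*

*Proof.* A sequence $f_1,\dots,f_T$ defines an instance with
$$x_t=t,\qquad \ell_t=f^\star(t,\cdot)=f_t,\qquad\mathcal F=\{f^\star\},\qquad\widehat f_t=f^\star.$$
The procedure draws $t$ uniformly from $\{1,\dots,T\}$. It simulates the first $t-1$ rounds with independent functions from $\Pi$, and runs round $t$ with $f_t=f$.

Each guarantee in (i) is an identity or bound for an expectation, so it survives averaging over $t$ and the simulated past. The quantity in (ii) is $1/T$ times the expected regret when all the $f_t$ are drawn independently from $\Pi$. ∎

When $f\sim\nu$, we can assign the value $Y_i$ to the $i$-th distinct cell evaluated, where $Y_1,Y_2,\dots$ are independent with law $\nu$. An event $\{f(a)=y,\ N\le n\}$ is then determined by $Y_1,\dots,Y_{\lfloor n\rfloor}$ and the procedure's internal randomness.

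### B.2 The construction

Let $K=\lfloor\sqrt L/8\rfloor\ge\sqrt L/16$ and $R=2^{51K}$. Define loss values $v_0=0$ and $v_j=\eta R^j$ for $1\le j\le K$. Since $51K^2<L$, we have $v_K<1$.

The law $\nu_0$ puts mass $2^{-j-1}/\tau$ on $v_j$ for $0\le j\le K$, and the remaining mass on $1$. Thus $S_{\nu_0}(v_j)=2^{-j-1}$.

For $1\le j\le K$, obtain $\nu_j$ from $\nu_0$ by moving mass $2^{-j}/\tau$ from $1$ to $0$. Then $S_{\nu_j}(v_{j-1})=0$. Also $\nu_j(\{0\})\ge1/(2\tau)$ and $\nu_j(\{1\})\ge1/4$. Hence
$$\int_0^1S_{\nu_j}\le v_{j-1},\qquad\chi^2(\nu_0\,\|\,\nu_j)\le\frac{4^{-j}}{\tau^2}(2\tau+4)\le\frac{4^{1-j}}\tau.\tag{7}$$

Smoothed regret can be negative, so gains on one alternative could pay for mistakes on another. To prevent this, we make the alternatives with large possible gains rare. Let $\Pi$ draw $f\sim\nu_j$ with probability $p_j\propto R^{1-j}$, for $1\le j\le K$. Then $\frac12R^{1-j}\le p_j\le R^{1-j}$.

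Take the procedure of Lemma 4 for this $\Pi$. Write $\mathbb P_j$ and $\mathbb E_j$ for its law and expectation when $f\sim\nu_j$. Define the disjoint events $E_j=\{f(a)=v_j\}$ for $1\le j\le K$.

### B.3 Finishing the proof

**Low regret makes $E_j$ rare under $\nu_j$.** By Lemma 4(ii), (6) and (7),
$$\sum_{j=1}^Kp_jv_j\,\mathbb P_j(E_j)\le2\eta+\sum_{j=1}^Kp_jv_{j-1}\le(K+2)\eta.$$
Since $p_jv_j\ge\eta R/2$,
$$\mathbb P_j(E_j)\le2(K+2)/R.\tag{8}$$

**Low variance makes $E_j$ much more likely under $\nu_0$.** Let $V_j=\mathbb E_0[(wq_f(a))^2\mathbf 1_{E_j}]$, so that $\sum_jV_j\le V$. By validity and (6),
$$\mathbb E_0[wq_f(a)\mathbf 1_{E_j}]=\mathbb E_0[S_f(v_{j-1})-S_f(v_j)]\ge2^{-j-1}-2\eta\ge2^{-j-2}.$$
Cauchy–Schwarz and $V\le2^{16K}$ now give
$$\mathbb P_0(E_j)\ge\frac{4^{-j-2}}{V_j}\ge2^{-18K-4}.\tag{9}$$

**Short runs cannot account for the difference.** Put $m_j=\tau K4^{j-1}$. Apply Cauchy–Schwarz to the likelihood ratio of $Y_1,\dots,Y_{\lfloor m_j\rfloor}$. By (7) and (8),
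$$\mathbb P_0(E_j,\ N\le m_j)^2\le\mathbb P_j(E_j)\Big(1+\frac{4^{1-j}}\tau\Big)^{m_j}\le\frac{2(K+2)e^K}R\le2^{-46K}.$$
Comparing with (9) gives $\mathbb P_0(E_j,\ N\le m_j)\le2^{-23K}\le\frac12\mathbb P_0(E_j)$.

Finally, the events $E_j$ are disjoint and the cost bound holds for every $f$. By (9) and Cauchy–Schwarz,
$$m\ge\mathbb E_0N\ge\frac12\sum_{j=1}^Km_j\,\mathbb P_0(E_j)\ge\frac{\tau K}{128}\sum_{j=1}^K\frac1{V_j}\ge\frac{\tau K^3}{128\,V}.$$
The theorem follows from $K\ge\sqrt L/16$. ∎

## C Proof of Theorem 3

We use Appendix B.1 with a new family of laws. For $0\le\delta\le1/2$, let $\nu^\delta$ put mass $(1-\delta)/\tau$ on $0$ and the rest on $1$. Then
$$\mathrm{KL}(\nu^\delta\|\nu^0)\le\chi^2(\nu^\delta\|\nu^0)=\frac{\delta^2}{\tau-1}\le\frac{2\delta^2}\tau.$$

Apply Lemma 4 with $\Pi$ the law of $f\sim\nu^0$. Let $E=\{f(a)=1\}$, and let $g(\delta)$ be the probability of $E$ when $f\sim\nu^\delta$. Lemma 4(ii) and (6) give $g(0)\le2\eta$. Under $\nu^\delta$, validity and Jensen's inequality give
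$$\mathbb E[wq_f(a)\mathbf 1_E]=\mathbb ES_f(0)\ge\delta.\tag{10}$$

**Part (a).** Take $\delta=\sqrt{\tau/(mL)}\le1/L$. The likelihood ratio of one observation is $1+u$. Under $\nu^0$ it satisfies $\mathbb Eu=0$, $|u|\le\delta$ and $\mathbb Eu^2\le2\delta^2/\tau$. Since $|Lu|\le1$,
$$\mathbb E(1+u)^L\le\mathbb Ee^{Lu}\le1+2L^2\delta^2/\tau.$$
So the likelihood ratio of $\lfloor m\rfloor$ observations has $L$-th moment at most $e^{2L}$. Hölder's inequality on $E\cap\{N\le m\}$, together with $\eta^{-1/L}=2$, gives
$$g(\delta)\le\eta+e^2(2\eta)^{1-1/L}\le31\eta.$$
By (10) and Cauchy–Schwarz, $\delta^2\le Vg(\delta)$. Hence $m\ge\tau/(31VL\eta)$.

**A sequential bound.** We use Lemma 1 of Kaufmann et al. (2016) in the following form. Suppose a randomized procedure stops almost surely after reading $N'$ independent observations from one of two mutually absolutely continuous laws $\nu,\nu'$. For any event $E$ determined by the run,
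$$\mathbb E_\nu[N']\,\mathrm{KL}(\nu\|\nu')\ge\mathrm{kl}\big(\mathbb P_\nu(E),\mathbb P_{\nu'}(E)\big),$$
where $\mathrm{kl}$ is the binary relative entropy.

For $x\ge y$ we have $\mathrm{kl}(x,y)\ge(x-y)^2/(2x)$. This is at least $2\eta$ when $x\ge8\eta$ and $y\le2\eta$. So whenever the expected cost is at most $m$,
$$g(\delta)\ge8\eta\quad\Longrightarrow\quad m\ge\tau\eta/\delta^2.\tag{11}$$

**Part (b).** Take
$$\delta=V^{1/s}(8\eta)^{1-1/s}\le(8V\eta)^{1-1/s}\le1/2.$$
By (10) and Hölder's inequality, $\delta\le V^{1/s}g(\delta)^{1-1/s}$, so $g(\delta)\ge8\eta$. Then (11) gives $m\ge\tau\eta^{2/s-1}V^{-2/s}/64$.

**Part (c).** Fix a step function $f$ with values in $\{0,1\}$ and $S_f(0)>0$. The set $U=\{f=1\}$ has measure at least $1/2$. Join its cells into a circle, and let $W\subseteq U$ be a uniformly rotated arc of measure $S_f(0)/\tau$. Each point of $U$ belongs to $W$ with probability at least $S_f(0)/\tau$.

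The kernel with density $\tau$ on $\{f=0\}\cup W$ is a minimizer. Average the hypothesis over $W$, and then use validity and Cauchy–Schwarz:
$$V\tau\ge\tau S_f(0)\,\mathbb E[w^2\mathbf 1_E\mid f]\ge\frac{\tau S_f(0)\,\mu(U)^2}{\mathbb P(E\mid f)}.$$
Thus $\mathbb P(E\mid f)\ge S_f(0)/(4V)$, which also holds when $S_f(0)=0$. By (10), $g(\delta)\ge\delta/(4V)$. Taking $\delta=32V\eta\le1/2$ in (11) gives $m\ge\tau/(1024V^2\eta)$. ∎

## D Proof of Theorem 4

**Part (a).** This is the schedule $h=0$ of Theorem 1. By (2), $4^J<4/\eta$, so the second bound in (4) gives the claim.

**Part (b).** Here $2^{-j}\rho_j^{\,s-1}=1$, so Lemma 3 bounds the moment by $C_sJ\le C_sL$. By (2),
$$2^J/\rho_J=(2^J\rho_J)^{1-2/s}\le4\eta^{2/s-1}.$$
The cost bound follows from (4).

**Part (c).** The cost bound follows from (2) and (4). Any minimizer $Q$ has tail function $S_f$, so $Q(\mathcal C_j)\le2^{1-j}Z_{j-1}$. Using $q\le\tau$ and $n_j\sigma_1\ge1/2$ in (5),
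$$\mathbb E_t\big[(w_tq(a_t))^2\big]\le\tau\sum_{j=1}^J\frac2{\pi_j}\,\mathbb E\,Q(\mathcal C_j)\le512\,\tau\sum_{j=1}^J\mathbb EZ_{j-1}\le C\tau L.\qquad∎$$
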